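\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{lemma}{LEMMA}[section]
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{algorithm}{ALGORITHM}[section]
\newtheorem{example}{EXAMPLE}[section]

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{{\hfill $\Box$}\medskip}
\newcommand{\nt}{\noindent}
\newcommand{\err}{\operatorname{err}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\iu}{\mathrm{i}}
\title{On the Optimality of the Accelerated Riccati Iteration Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rajasingam and Xu proved that, under monotone starting conditions, the accelerated Riccati iteration method for the continuous coupled algebraic Riccati equation (CCARE) is at least as fast as the regular one. We study how far this comparison extends to all other ways of arranging the same single-mode Riccati solves, with arbitrary update orders, outdated iterates, and nonnegative shifts. We assume that the CCARE has a positive semidefinite solution and that each of its $N$ modes is stabilizable and detectable. We start from zero and count solves. Then no arrangement is asymptotically more than $N/2$ times as fast as the better of the forward and backward unshifted accelerated methods, and the constant is sharp. In particular, the accelerated method is optimal for $N=2$. Our main result is that for $N=3$, it is undecidable whether the accelerated method is optimal. This holds for rational coefficient matrices of one fixed, very large size, with identity quadratic coefficients and positive definite constant terms, even when the accelerated method is known to have convergence factor exactly $1/2$ per solve.
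\end{abstract}

\nt {\bf Keywords}: continuous coupled algebraic Riccati equation, accelerated iteration method, update order, rate of convergence, lower bound, undecidability

\nt {\bf AMS Subject Classification}: 15A24, 65F10, 65F45, 68Q17, 93B40

\section{Introduction}
\label{intro}

We write $X \succeq Y$, or $X \succ Y$, when the real symmetric matrix $X-Y$ is positive semidefinite, or positive definite. Tuples of matrices are compared component by component. The symbols $\|\cdot\|$ and $\spr(\cdot)$ denote the spectral norm and the spectral radius, and the norm of a tuple is the largest norm of a component. We also put $\sym M=(M+M^T)/2$, $\langle N \rangle=\{1,\ldots,N\}$, and $\mathbb N=\{0,1,2,\ldots\}$.

Our subject is the continuous coupled algebraic Riccati equation, or CCARE,
\be
\label{ccare}
{\cal R}_i(X):=A_i^TX_i+X_iA_i-X_iS_iX_i+\sum_{j \ne i}\delta_{i,j}X_j+Q_i=0, \quad i \in \langle N \rangle,
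\ee
for the tuple $X=(X_1,\ldots,X_N)$. Here $N\ge 2$, the matrices are $n \times n$, $S_i, Q_i \succeq 0$, $\delta_{i,j} \ge 0$, and $\sum_{j \ne i}\delta_{i,j}>0$. The equation comes from the optimal control of Markovian jump linear systems \cite{CosFraTod13}, and the index $i$ is called a mode.

A matrix is stable if its eigenvalues have negative real parts. A pair $(A,S)$ is stabilizable if $A-SK$ is stable for some $K$, and $(A,Q)$ is detectable if $(A^T,Q^T)$ is stabilizable. Throughout the paper, we assume:
\begin{itemize}
\item[(A)] Each $(A_i,S_i)$ is stabilizable, each $(A_i,Q_i)$ is detectable, and (\ref{ccare}) has a positive semidefinite solution.
\end{itemize}
There is then a minimal positive semidefinite solution, which we denote by $X^*$.

The Riccati iteration method of Costa and do Val \cite{CosVal04} and its accelerated version, due to Ivanov \cite{Iva08}, both reduce (\ref{ccare}) to a sequence of classical continuous algebraic Riccati equations, or CAREs. Started from zero, both are instances of the following template.

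\begin{algorithm}
\label{scheme}
Store the zero matrix for every mode. At each step, choose a mode $i$, a shift $\rho \ge 0$, and, for every $j\in\langle N\rangle$, one of the matrices $Y_j$ stored so far for mode $j$. Then store for mode $i$ the positive semidefinite solution $Y$ of
\be
\label{step}
(A_i-\rho I)^TY+Y(A_i-\rho I)-YS_iY+\sum_{j \ne i}\delta_{i,j}Y_j+Q_i+2\rho Y_i=0.
\ee
\end{algorithm}

Any sequence of such choices is called a {\it scheme}. The choices may depend on the data in any way. Let $\err_m$ be the distance from $X^*$ to the tuple of most recently stored matrices after $m$ steps. The {\it convergence factor} of the scheme is
$$\gamma=\liminf_{m \to \infty}\err_m^{1/m},$$
and its speed is $-\log\gamma$. Cost is thus measured by the number of CAREs solved. A scheme is {\it optimal} if no scheme has a smaller convergence factor.

The regular method runs through the modes $1,2,\ldots,N$ repeatedly and reads the matrices of the previous sweep. The accelerated method uses the same order but always reads the newest matrices. Answering a question in \cite{Iva08}, Rajasingam and Xu \cite[Theorems 2.5 and 2.6]{RajXu17} showed that, under monotone starting conditions, the accelerated method is never behind the regular one. They also showed that enlarging the shifts cannot improve the first sweep \cite[Theorems 2.7 and 2.8]{RajXu17}. These results single out the accelerated method with zero shifts as the natural candidate for the best scheme. From now on, ``the accelerated method'' means this unshifted version. Two questions arise:
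\begin{itemize}
\item[]\underline{Question 1}: How much faster than the accelerated method can a scheme be?
\item[]\underline{Question 2}: For which CCAREs is the accelerated method optimal?
\end{itemize}

Section \ref{lower} answers the first question. No scheme is more than $N/2$ times as fast as the better of the two accelerated methods with orders $1,\ldots,N$ and $N,\ldots,1$, and $N/2$ is the best constant. For $N=2$, the accelerated method is therefore always optimal.

Section \ref{undec} contains our main result: for $N=3$, no algorithm can answer the second question. We construct a family of rational CCAREs of a fixed size on which the accelerated method has convergence factor $1/2$. It can be beaten precisely when a corresponding Diophantine equation is solvable. So no checkable necessary and sufficient condition on the coefficients can turn the comparison in \cite{RajXu17} into a theorem of optimality.

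The effect of ordering on Gauss--Seidel type methods has been studied since Varga \cite{Var59}; see \cite{OswZho15,SunYe16} for worst-case comparisons of cyclic and randomized orders. For sequential policy iteration in linear-quadratic games, Handwerker et al.\ \cite{HanEtAl26} recently showed that the local rate does not depend on the permutation for two players, but may for three. The arguments of Section \ref{lower} are elementary. They combine the usual comparison technique for monotone iterations \cite{BerTsi89} with a splitting into increasing and decreasing runs, an idea used by Yen \cite{Yen70} for shortest paths.

Undecidability is known for growth rates of products of freely chosen matrices \cite{TsiBlo97,BloTsi00}, and for the exact value of ergodic unobservable Markov decision processes \cite{ChaEtAl24}. Kozyakin \cite{Koz90} showed that the stability of asynchronous linear iterations has no semialgebraic criterion. Our encoding of a polynomial by matrix powers follows Bell, Halava, and Hirvensalo \cite{BelHalHir13} in spirit. These results do not apply directly here. Our matrices must be the update maps of a single CCARE, which are built from inverse Lyapunov operators, and one prescribed order must be compared with all others. To our knowledge, no undecidability result for the optimality of a Gauss--Seidel order has been published, for Riccati equations or for linear systems.

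\section{Lower Bound for All Schemes}
\label{lower}

We need the following known facts, which are collected in \cite[Lemmas 2.1--2.3]{RajXu17}.

\begin{lemma}{\rm (\cite{BinIanMei12,CosVal04,Wil71})}
\label{known}
Let $S,Q \succeq 0$, with $(A,S)$ stabilizable and $(A,Q)$ detectable. For every $Q' \succeq Q$, the CARE $A^TX+XA-XSX+Q'=0$ has exactly one positive semidefinite solution, and this solution is nondecreasing in $Q'$.
\end{lemma}

A nonnegative shift preserves stabilizability and detectability, so every scheme is well defined.

For a tuple $X \succeq 0$, let ${\cal T}_i(X)$ be the tuple obtained by replacing $X_i$ with the solution of (\ref{step}) for $\rho=0$ and $Y_j=X_j$. The map ${\cal T}_i$ preserves order, and ${\cal T}_i^2={\cal T}_i$. A {\it word} is a finite sequence $w=i_1i_2\cdots i_m$ of modes, of length $|w|=m$. We put
$$X^w={\cal T}_{i_m}\cdots{\cal T}_{i_1}(0).$$
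The {\it periodic scheme} with period $w$ repeats $w$ forever, with zero shifts and the newest matrices. The accelerated method has period $12\cdots N$.

\begin{lemma}
\label{mono}
Under (A), the following hold.
\begin{itemize}
\item[(i)] If $w$ is a subsequence of $w'$, then $X^w \preceq X^{w'}$.
\item[(ii)] The minimal solution $X^*$ exists, and $X^w \preceq X^*$ for all $w$. If $w$ contains every mode, then $X^{w^k} \to X^*$ as $k \to \infty$.
\item[(iii)] If the modes chosen by a scheme in its first $m$ steps form the word $w$, then every matrix stored so far for mode $j$ is $\preceq X^w_j$. Hence $\err_m \ge \|X^*-X^w\|$.
\end{itemize}
\end{lemma}
\bp
(i) We claim that $X=X^w$ satisfies $X \preceq {\cal T}_j(X)$ for all $j$. This is clear for $X=0$. Suppose it holds for $X$, and let $X'={\cal T}_i(X) \succeq X$. Then ${\cal T}_i(X')=X'$. For $j \ne i$, we have ${\cal T}_j(X')_j \succeq {\cal T}_j(X)_j \succeq X_j=X'_j$. The claim follows by induction. Since the maps preserve order, inserting a letter into $w$ cannot decrease $X^w$.

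(ii) Every positive semidefinite solution is fixed by all ${\cal T}_i$, so it bounds every $X^w$ from above. The iterates of the accelerated method increase, so they converge. Passing to the limit in (\ref{step}) shows that the limit solves (\ref{ccare}), and it is therefore the minimal solution. If $w$ contains every mode, then $(12\cdots N)^k$ is a subsequence of $w^{Nk}$, and (i) applies.

(iii) Suppose the assertion holds for $w$, and that the next step uses mode $i$ and shift $\rho$. The matrix $X_i^{wi}$ solves (\ref{step}) with $Y_j=X_j^w$ for $j \ne i$ and $Y_i=X_i^{wi}$, because the terms with $\rho$ cancel. These matrices dominate the ones read by the scheme. By Lemma \ref{known}, the new matrix is $\preceq X_i^{wi}$. The older matrices are covered by (i).
\ep

Thus shifts and outdated matrices never help, and only the order of the modes matters. We mark the accelerated method by $\uparrow$, and the periodic scheme with period $N\cdots 21$ by $\downarrow$.

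\begin{theorem}
\label{thm1}
Under (A), every scheme satisfies
$$\err_m \ge \min\left\{\err^\uparrow_{N\lceil m/2 \rceil},\ \err^\downarrow_{N\lceil m/2 \rceil}\right\}, \qquad \gamma \ge \min\{\gamma^\uparrow,\gamma^\downarrow\}^{N/2}.$$
The exponent $N/2$ cannot be lowered for any $N$. If $N=2$, then $\err_m \ge \err^\uparrow_{m+1}$, and the accelerated method is optimal.
\end{theorem}
\bp
Let $w$ be the word formed by the first $m$ steps. Deleting immediate repetitions does not change $X^w$ and leaves a word of length $m' \le m$. Each adjacent pair in this word is an ascent or a descent. Hence the numbers of maximal increasing runs and of maximal decreasing runs add up to $m'+1$, and one of them is at most $\lceil m/2 \rceil$.

The reduced word is therefore a subsequence of $(12\cdots N)^{\lceil m/2 \rceil}$ or of $(N\cdots 21)^{\lceil m/2 \rceil}$. Lemma \ref{mono} gives the first inequality, and the second follows by taking $m$th roots. For $N=2$, the reduced word alternates, so it is a subsequence of the first $m+1$ letters of $1212\cdots$. Sharpness is shown in Example \ref{ex1}.
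\ep

\section{Undecidability of Optimality for Three Modes}
\label{undec}

In this section, $N=3$ and
\be
\label{delta}
\delta_{1,3}=\delta_{3,1}=\delta_{2,3}=\delta_{3,2}=1, \qquad \delta_{1,2}=\delta_{2,1}=0.
\ee
By the theorem of Davis, Putnam, Robinson, and Matiyasevich \cite{Mat93}, there is an integer polynomial $f(t,k_1,\ldots,k_r)$ such that the set
$${\cal H}=\{t \in \mathbb N:\ f(t,k)=0 \mbox{ for some } k \in \mathbb N^r\}$$
is undecidable. We fix $f$. Adding a dummy variable if necessary, we take $r$ odd.

The plan is as follows. We begin with a scalar problem in which the words $123$ and $12313$ are exactly tied and all other patterns lose. We attach extra coordinates that break the tie according to the sign of $2f^2-1$. We then realize the resulting linear system inside a CCARE. The tie comes from the numbers
$$b=\frac{3}{28}, \qquad c=\frac1{56}, \qquad \mbox{for which} \quad b+c=2^{-3}, \quad b(b+c)+c=2^{-5}.$$

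The first preparatory result reduces the matter to linear maps. For stable matrices $F_i$, let ${\cal L}_i(X)=-(F_i^TX+XF_i)$, so that ${\cal L}_i^{-1}$ preserves order. Let ${\cal D}_i$ be the linear map on tuples that replaces $E_i$ with ${\cal L}_i^{-1}(\sum_{j \ne i}\delta_{i,j}E_j)$. For $w=i_1\cdots i_m$, put ${\cal D}_w={\cal D}_{i_m}\cdots{\cal D}_{i_1}$.

\begin{lemma}
\label{linear}
Let $W \succ 0$ be a tuple with $V_i:={\cal L}_i(W_i)-\sum_{j \ne i}\delta_{i,j}W_j \succ 0$ for all $i$. Choose $\sigma>0$ with $V_i \succ \sigma W_i^2$, and set
$$A_i=F_i+\sigma W_i, \qquad S_i=I, \qquad Q_i=\sigma V_i-\sigma^2W_i^2 \succ 0.$$
Then (A) holds, and $X^*=\sigma W$ is the only positive semidefinite solution of (\ref{ccare}). Moreover:
\begin{itemize}
\item[(i)] $X^*-X^w \succeq \sigma{\cal D}_w(W) \succeq 0$ for every word $w$.
\item[(ii)] If $w$ contains every mode, then the periodic scheme with period $w$ satisfies
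$$\lim_{m \to \infty}\err_m^{1/m}=\spr({\cal D}_w)^{1/|w|}=\lim_{k \to \infty}\|{\cal D}_w^k(W)\|^{1/(k|w|)}.$$
\end{itemize}
\end{lemma}
\bp
Substitution shows that $\sigma W$ is a solution, and (A) follows. Let $X$ and $X'$ be positive semidefinite solutions. Both are positive definite, since $X_iv=0$ with $v \ne 0$ would give $v^T{\cal R}_i(X)v>0$. Let $\lambda$ be the least number with $X' \preceq \lambda X$, and choose $i$ and $v \ne 0$ with $X_i'v=\lambda X_iv$. Then $v^T{\cal R}_i(\lambda X)v \ge v^T{\cal R}_i(X')v=0$. On the other hand,
$${\cal R}_i(\lambda X)=-(\lambda-1)(\lambda X_i^2+Q_i).$$
Hence $\lambda \le 1$. By symmetry, $X=X'$.

Now let $E=X^*-X$ and $E'=X^*-{\cal T}_i(X)$. Subtracting the two Riccati equations gives
\be
\label{erreq}
{\cal L}_i(E_i')=\sum_{j \ne i}\delta_{i,j}E_j+(E_i')^2.
\ee
Thus $E' \succeq {\cal D}_i(E)$, and (i) follows by induction.

For (ii), put $E^{(k)}=X^*-X^{w^k}$. By Lemma \ref{mono}, $E^{(k)} \to 0$, and all later errors lie between $0$ and $E^{(k)}$. So (\ref{erreq}) yields $E^{(k+1)}={\cal D}_w(E^{(k)})+O(\|E^{(k)}\|^2)$, whence $\limsup\|E^{(k)}\|^{1/k} \le \spr({\cal D}_w)$. Since ${\cal D}_w$ preserves order and $W \succ 0$, we have $\|{\cal D}_w^k(W)\|^{1/k} \to \spr({\cal D}_w)$. Together with (i) and the monotonicity of $\err_m$, this proves (ii).
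\ep

The next lemma is the key step. It realizes a large family of matrix pairs {\it exactly} by Lyapunov operators. Its proof uses the classical spin representation of the Lorentz algebra \cite{LawMic89}; we give the formulas that are needed.

Let $\mathbb V=\mathbb R \oplus \mathbb C^\nu$, regarded as a real Euclidean space of dimension $\mu=2\nu+1$. Its vectors are written $x=(x_0,y)$, and $e=(1,0)$. Operators on $\mathbb V$ are real $\mu \times \mu$ matrices. In particular, the transpose of multiplication by $z\in\mathbb C$ is multiplication by $\bar z$.

\begin{lemma}
\label{realize}
Let $\vartheta_j$ and $s_j$ be rational numbers with $0<3s_j \le \vartheta_j \le 1/12$, and let
$$B_0=1 \oplus \diag(\vartheta_j-\iu s_j), \qquad C_0=1 \oplus \diag(\vartheta_j+6\iu s_j).$$
There are an integer $n$ and a neighborhood of $(B_0,C_0)$ with the following property. Given a rational pair $(B,C)$ in the neighborhood with $C-B$ singular, one can compute stable rational $n \times n$ matrices $F_1,F_2,F_3$ and injective rational linear maps $\Phi,\Psi$ from $\mathbb V$ to the symmetric $n \times n$ matrices such that
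\be
\label{intertwine}
{\cal L}_1(b\Psi Bx)={\cal L}_2(c\Psi Cx)=\Phi x, \qquad {\cal L}_3(\Phi x)=\Psi x, \qquad x \in \mathbb V.
\ee
In addition, $\Phi e$, $\Psi e$, $\Psi Be$, and $\Psi Ce$ are positive definite.
\end{lemma}
\bp
\underline{Step 1: a Gram matrix}. We seek a rational $K$ such that
\be
\label{symeq}
\sym(B^{-T}K)=\sym(C^{-T}K)
\ee
and such that
$${\cal G}=\left[\begin{array}{cc} \sym K & K\\ K^T & \frac12\sym(B^{-T}K)\end{array}\right]$$
has one positive and $2\mu-1$ negative eigenvalues.

For $(B_0,C_0)$, take $K_0=1 \oplus \diag(-\kappa_j)$, where $\kappa_j=\vartheta_j+6s_j^2/\vartheta_j-5\iu s_j$. One checks that $\re(\kappa_jz)=|z|^2$ for both $z=\vartheta_j-\iu s_j$ and $z=\vartheta_j+6\iu s_j$. So both sides of (\ref{symeq}) equal $1 \oplus (-I)$. The form ${\cal G}$ splits into the indefinite block $\left[\begin{smallmatrix} 1 & 1\\ 1 & 1/2 \end{smallmatrix}\right]$ and the forms
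$$-\left((\re\kappa_j)|z_1|^2+2\re(\bar z_1\kappa_jz_2)+\tfrac12|z_2|^2\right), \qquad z_1,z_2 \in \mathbb C.$$
These are negative definite, because $|\kappa_j|^2 \le \frac{50}{9}\vartheta_j^2<\frac12\vartheta_j \le \frac12\re\kappa_j$.

For nearby $(B,C)$, put $D=B^{-1}-C^{-1}=B^{-1}(C-B)C^{-1}$. Condition (\ref{symeq}) says that $D^TK$ is skew-symmetric. At $(B_0,C_0)$, this matrix $D$ is $D_0=0 \oplus \hat D_0$ with $\hat D_0$ invertible. Since $D$ is singular and close to $D_0$, we may write
$$D=\left[\begin{array}{cc} p^T\hat D^{-1}q & p^T\\ q & \hat D\end{array}\right]=\Theta_1D_0\Theta_2,$$
where
$$\Theta_1=\left[\begin{array}{cc} 1 & p^T\hat D^{-1}\\ 0 & I\end{array}\right], \qquad \Theta_2=\left[\begin{array}{cc} 1 & 0\\ \hat D_0^{-1}q & \hat D_0^{-1}\hat D\end{array}\right].$$
Set $K=\Theta_1^{-T}K_0\Theta_2$. Then $D^TK=\Theta_2^TD_0^TK_0\Theta_2$ is skew-symmetric. Also $K \to K_0$ as $(B,C) \to (B_0,C_0)$, so ${\cal G}$ keeps its inertia in a neighborhood.

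\underline{Step 2: embedding into Lorentz space}. Let $d=8\mu-3$. Equip $\mathbb R^{1+d}$ with the form $\langle z,z' \rangle=z^TJz'$, where $J=1 \oplus (-I)$. Diagonalize ${\cal G}$ over the rationals. Its positive coefficient $g$ equals $(\frac{g+1}2)^2-(\frac{g-1}2)^2$. By Lagrange's theorem, each negative coefficient is minus a sum of four rational squares. This gives rational $(1+d) \times \mu$ matrices $P$ and $R$ with
$$[P\ \ R]^TJ\,[P\ \ R]={\cal G}.$$
Both have full column rank, since ${\cal G}$ is nonsingular.

Near $(B_0,C_0)$, each of the vectors $z=Pe$, $Re$, $RBe$, $RCe$ satisfies $\langle z,z \rangle>0$ and $\langle Pe,z \rangle>0$. Their leading coordinates $z_0$ therefore have a common sign. Replacing $(P,R)$ by $(-P,-R)$ if needed, we make this sign positive.

\underline{Step 3: Lorentz generators}. Suppose that $Y$ has full column rank and that $\langle Yx,Y'x \rangle=0$ for all $x$. Then there is an $\Omega$ with $J\Omega$ skew-symmetric and $\Omega Y=Y'$. Indeed, $Y^TJY'$ is skew-symmetric, and with $Y^+=(Y^TY)^{-1}Y^T$ we may take
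$$J\Omega=JY'Y^+-(JY'Y^+)^T-(Y^+)^T(Y^TJY')Y^+.$$
By the definition of ${\cal G}$ and by (\ref{symeq}), this applies to each of the pairs
$$(Y,Y')=(R,\,2R-PB^{-1}), \quad (R,\,2R-PC^{-1}), \quad (P,\,P-R).$$
We obtain rational $\Omega_1,\Omega_2,\Omega_3$, with $J\Omega_i$ skew-symmetric, such that
\be
\label{lorentz}
(2I-\Omega_1)RB=(2I-\Omega_2)RC=P, \qquad (I-\Omega_3)P=R.
\ee

\underline{Step 4: Lyapunov operators}. Let $n=2^d$. For $1 \le j \le d$, let
$$\Gamma_j=\left[\begin{array}{rr} 1 & 0\\ 0 & -1\end{array}\right]^{\otimes(j-1)} \otimes \left[\begin{array}{rr} 0 & 1\\ 1 & 0\end{array}\right] \otimes I_{2^{d-j}}.$$
These symmetric matrices anticommute and square to $I$. The map $\Gamma(z)=z_0I+\sum_jz_j\Gamma_j$ is injective, and $\Gamma(z) \succ 0$ when $\langle z,z \rangle>0$ and $z_0>0$. Direct computation gives
$$A^T\Gamma(z)+\Gamma(z)A=\left\{\begin{array}{ll} z_jI+z_0\Gamma_j & \mbox{for } A=\frac12\Gamma_j,\\[3pt] z_j\Gamma_k-z_k\Gamma_j & \mbox{for } A=\frac12\Gamma_j\Gamma_k,\ j \ne k.\end{array}\right.$$
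The corresponding maps of $z$ span all $\Omega$ with $J\Omega$ skew-symmetric. Hence there are rational matrices $\tilde A_i$ with $\tilde A_i^T\Gamma(z)+\Gamma(z)\tilde A_i=\Gamma(\Omega_iz)$. Put
$$F_1=b^{-1}(\tilde A_1-I), \qquad F_2=c^{-1}(\tilde A_2-I), \qquad F_3=\tilde A_3-\tfrac12I,$$
and let $\Phi x=\Gamma(Px)$ and $\Psi x=\Gamma(Rx)$. Then (\ref{lorentz}) becomes (\ref{intertwine}), and Step 2 gives the positive definiteness. Finally, (\ref{intertwine}) with $x=e$ shows that each ${\cal L}_i$ maps a positive definite matrix to a positive definite matrix. By Lyapunov's theorem, each $F_i$ is stable.
\ep

We now define the pair $(B,C)$ that encodes a given $t \in \mathbb N$. Put
$$p_t(k)=2f(t,k)^2-1, \qquad \theta=2^{-r-6}, \qquad \eta=10^{-3}.$$
On $\mathbb N^r$, the polynomial $p_t$ equals $-1$ at the zeros of $f(t,\cdot)$ and is positive elsewhere. Let $\mathbb P$ be the space of real polynomials in $r$ variables of degree at most $2\deg f$, with the monomials as an orthonormal basis. Let
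$$\mathbb R^\nu=\mathbb P^r \oplus \mathbb R^{r+2}.$$
We view this space as two chains. The first has $r$ levels, each a copy of $\mathbb P$, and will evaluate $p_t$. The second has $r+2$ levels, each a copy of $\mathbb R$, and will outweigh unwanted terms. For a small rational $\epsilon \in (0,1)$, define the following.
\begin{itemize}
\item $U$ acts on the $\ell$th copy of $\mathbb P$ by adding $\epsilon$ to the $\ell$th variable, and $\hat H=\theta U \oplus 2\theta I$.
\item $Z$ moves each level identically onto the next level of its chain, and annihilates the last level of each chain.
\item $\xi=\xi' \oplus \xi''$. Here $\xi'$ is the polynomial $\omega\,p_t(\,\cdot\,/\epsilon)$ in the first copy of $\mathbb P$, with a rational $\omega>0$ so small that $\|\xi'\| \le \epsilon^2$. The vector $\xi''$ is the first unit vector of $\mathbb R^{r+2}$.
\item $\zeta=\zeta' \oplus \zeta''$. Here $\zeta'$ is the constant polynomial $1$ in the last copy of $\mathbb P$, and $\zeta''$ is the last unit vector of $\mathbb R^{r+2}$.
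\end{itemize}
On the first chain, these definitions give
\be
\label{eval}
(\zeta')^TU^{k_r}ZU^{k_{r-1}}\cdots ZU^{k_1}\xi'=\omega\,p_t(k_1,\ldots,k_r).
\ee
On $\mathbb V=\mathbb R \oplus \mathbb C^\nu$, define
$$H(x_0,y)=(x_0,\hat Hy), \qquad \Lambda(x_0,y)=\left(\epsilon\re\zeta^Ty,\ \epsilon x_0\xi+(\iu\theta I+\epsilon Z)y\right),$$
and
$$\Delta=\tfrac73\Lambda(8I-H)^{-1}, \qquad B=H-\Delta, \qquad C=H+6\Delta.$$
Multiplying out, we find
\be
\label{HG}
8(bB+cC)=H, \qquad 32\,[\,bB(bB+cC)+cC\,]=\frac{3H^2+4H}{7}+\Lambda=:G.
\ee

The matrix $C-B=7\Delta$ is singular. To see this, let
$$y=-\epsilon(\iu\theta I+\epsilon Z)^{-1}\xi=\sum_{j\ge 0}(-\epsilon)^{j+1}(\iu\theta)^{-j-1}Z^j\xi.$$
We have $\zeta^TZ^j\xi=0$ unless $j=r-1$ or $j=r+1$. Both values are even, so $\zeta^Ty$ is purely imaginary, and $\Lambda(1,y)=0$.

As $\epsilon \to 0$, we have $U \to I$, while $\|\xi\| \le 2$. Hence, {\it uniformly in $t$}, the pair $(B,C)$ tends to the pair $(B_0,C_0)$ of Lemma \ref{realize} with
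$$\vartheta_j \in \{\theta,2\theta\}, \qquad s_j=\frac{7\theta}{3(8-\vartheta_j)} \le \frac{\theta}{3}.$$
Both $B_0$ and $C_0$ have the form $1 \oplus M$ with $\|M\| \le 1/4$. Let ${\cal K}_a=\{(x_0,y): \|y\| \le ax_0\}$. We can therefore fix $\epsilon$, independently of $t$, so that:
\begin{itemize}
\item[(a)] $\|U\| \le 2$, and Lemma \ref{realize} applies to $(B,C)$;
\item[(b)] $B$ and $C$ map each of the cones ${\cal K}_\eta$ and ${\cal K}_1$ into itself;
\item[(c)] $(Bx)_0 \ge (1-\eta)x_0$ and $(Cx)_0 \ge (1-\eta)x_0$ for $x \in {\cal K}_1$.
\end{itemize}

\begin{lemma}
\label{encode}
Consider finite products $\Pi$ whose factors are $H$ and $G$.
\begin{itemize}
\item[(i)] If $t \notin {\cal H}$, then $(\Pi e)_0 \ge 1$ for every such product.
\item[(ii)] If $t \in {\cal H}$, then some such product has spectral radius less than $1$.
\end{itemize}
\end{lemma}
\bp
We have $G(x_0,y)=(x_0+\epsilon\re\zeta^Ty,\ \epsilon x_0\xi+\hat Gy)$, where
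$$\hat G=T+\epsilon Z, \qquad T=\frac{3\hat H^2+4\hat H}{7}+\iu\theta I.$$
Both $\hat H$ and $T$ preserve the levels. Moreover, $\|\hat H\| \le 2\theta$ and $\|T\| \le \tau:=2^{-r-4}$.

Apply the factors of $\Pi$ to $e$ one at a time. Let $g_l$ be the leading coordinate after $l$ factors, so that $g_0=1$. If the $l$th factor is $H$, then $g_l=g_{l-1}$. If it is $G$, let $l_0>l_1>\cdots$ be the earlier positions of $G$. Then
\be
\label{renewal}
g_l-g_{l-1}=\sum_{j \ge 0}h_j\,g_{l_j-1}, \qquad h_j=\epsilon^2\re\zeta^T\Pi_j\xi.
\ee
Here $\Pi_j$ is the product of the matrices $\hat H$ and $\hat G$ for the positions strictly between $l_j$ and $l$. It has $j$ factors $\hat G$ and, say, $L_j$ factors $\hat H$, where $L_0 \le L_1 \le \cdots$.

Split $h_j=h_j'+h_j''$ according to the two chains, and expand each $\hat G$ as $T+\epsilon Z$. Only the terms with exactly $r-1$ factors $Z$ contribute to $h_j'$, and only those with exactly $r+1$ contribute to $h_j''$. Thus $h_j'=0$ for $j<r-1$ and $h_j''=0$ for $j<r+1$. There are at most $2^j$ terms, so
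\be
\label{hbounds}
\begin{array}{l}
|h_j'| \le \epsilon^{r+3}(2\theta)^{L_j}2^j\tau^{j-r+1}, \qquad |h_j''| \le \epsilon^{r+3}(2\theta)^{L_j}2^j\tau^{j-r-1},\\[5pt]
h''_{r+1}=\epsilon^{r+3}(2\theta)^{L_{r+1}}.
\end{array}
\ee

(i) We show by induction on $l$ that $g_l \ge g_{l-1}$. For $j=r-1$ and $j=r$, each contributing term has at most one factor $T$, whose summand $\iu\theta I$ disappears on taking the real part. By (\ref{eval}), $h_j'$ is then a nonnegative combination of values of $p_t$ on $\mathbb N^r$. So the terms of (\ref{renewal}) with $j \le r$ are nonnegative.

If there are terms with $j \ge r+1$, then the induction hypothesis gives $0<g_{l_j-1} \le g_{l_{r+1}-1}$ for them. By (\ref{hbounds}), their sum is at least
$$h''_{r+1}\,g_{l_{r+1}-1}\Bigl(1-\sum_{j \ge r+1}2^j\tau^{j-r+1}-\sum_{j \ge r+2}2^j\tau^{j-r-1}\Bigr).$$
The two series add up to $(2^{r+1}\tau^2+2^{r+2}\tau)/(1-2\tau)<1$. Hence $g_l \ge g_{l-1}$.

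(ii) Let $f(t,k)=0$, and take $\Pi=GH^{k_r}G\cdots GH^{k_1}G$, with $r+1$ factors $G$. The only nonzero term in (\ref{renewal}) occurs at the last factor, with $j=r-1$. By (\ref{eval}),
$$(\Pi e)_0=1-\epsilon^{r+1}\theta^{k_1+\cdots+k_r}\omega.$$
The subtracted term is at most $\epsilon^{r+3}$ in size, so this number lies in $(0,1)$. As $L \to \infty$, we have $H^L \to ee^T$, and so $\spr(H^L\Pi) \to (\Pi e)_0$. Thus $H^L\Pi$ is the required product for large $L$.
\ep

Take $F_i$, $\Phi$, and $\Psi$ from Lemma \ref{realize}. By (\ref{delta}) and (\ref{intertwine}), the maps ${\cal D}_i$ preserve the tuples of the form $(\Psi u,\Psi v,\Phi x)$. They act on them by
\be
\label{uvx}
{\cal D}_1:\ u \leftarrow bBx, \qquad {\cal D}_2:\ v \leftarrow cCx, \qquad {\cal D}_3:\ x \leftarrow u+v.
\ee
Let $\alpha=13$ and $\beta=23$, and let $w$ be a string of $\ell \ge 0$ such blocks. The word $123w$ has length $3+2\ell$. Whatever the initial $u$ and $v$, it sends $x$ to $2^{-3-2\ell}M_wx$ for some matrix $M_w$. This matrix is a polynomial in the noncommuting $B$ and $C$, of degree at most $\ell+1$, with nonnegative coefficients. By (\ref{HG}), $M_\emptyset=H$ and $M_\alpha=G$. Our last lemma shows that the other strings are of no use.

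\begin{lemma}
\label{others}
If $t \notin {\cal H}$, then $(\Pi e)_0 \ge 1$ for every finite product $\Pi$ of matrices $M_w$.
\end{lemma}
\bp
Let $m_w$ be the sum of the coefficients of $M_w$. We first show that
\be
\label{gap}
m_w \ge 1.005^\ell \qquad \mbox{for } w \notin \{\emptyset,\alpha\}.
\ee
The number $m_w$ is found by setting $B=C=1$ in (\ref{uvx}). Start from $z_0=8(b,c)=(6/7,1/7)$, apply the maps
$$\alpha(u,v)=\left(\tfrac37(u+v),\,4v\right), \qquad \beta(u,v)=\left(4u,\,\tfrac1{14}(u+v)\right)$$
in the order given by $w$, and add the two coordinates. Let $z_1=\alpha(z_0)$. In the table below, decimals in the last two columns are rounded down. The label after an entry means that the entry is at least $1.005$ times the named vector, componentwise.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
$z$ & $\alpha(z)$ & $\beta(z)$\\ \hline
$z_0=(6/7,\,1/7)$ & equals $z_1$ & $(3.42,\,0.0714)$: $z_3$\\
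$z_1=(3/7,\,4/7)$ & $(0.428,\,2.28)$: $z_2$ & $(1.71,\,0.0714)$: $z_3$\\
$z_2=(0.42,\,1)$ & $(0.608,\,4)$: $z_2$ & $(1.68,\,0.101)$: $z_3$\\
$z_3=(1.67,\,0.071)$ & $(0.746,\,0.284)$: $z_4$ & $(6.68,\,0.124)$: $z_3$\\
$z_4=(0.74,\,0.28)$ & $(0.437,\,1.12)$: $z_2$ & $(2.96,\,0.0728)$: $z_3$\\ \hline
\end{tabular}
\end{center}
Both maps are linear and preserve the componentwise order. For $w \notin \{\emptyset,\alpha\}$, the final vector is therefore at least $1.005^{\ell-1}$ times one of $z_2,z_3,z_4$. Each of these has coordinate sum greater than $1.005$, which proves (\ref{gap}).

By (b), every $M_w$ preserves both cones. So all vectors that arise on applying the factors of $\Pi$ to $e$ lie in ${\cal K}_\eta$. Let $x \in {\cal K}_\eta$. If $w \notin \{\emptyset,\alpha\}$, then (b), (c), and (\ref{gap}) give
\be
\label{gain}
(M_wx)_0 \ge (1-\eta)^{\ell+1}\,1.005^\ell\,x_0 \ge (1-\eta)^{-1}x_0,
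\ee
because $\ell \ge 1$ and $1.005(1-\eta)^3>1$. If $\Pi'$ is any product of factors $H$ and $G$, then $x-(1-\eta)x_0e \in {\cal K}_1$ and Lemma \ref{encode}(i) give
\be
\label{loss}
(\Pi'x)_0 \ge (1-\eta)x_0\,(\Pi'e)_0 \ge (1-\eta)x_0.
\ee
Now divide $\Pi$ into maximal runs of factors $H$ and $G$, separated by the other factors. A run applied directly to $e$ gives a leading coordinate of at least $1$. Every later run is preceded by another factor, whose gain (\ref{gain}) makes up for the loss (\ref{loss}).
\ep

We can now state and prove the main result.

\begin{theorem}
\label{thm2}
There are an integer $n$ and an algorithm that assigns to each $t \in \mathbb N$ a CCARE with $N=3$, coupling (\ref{delta}), rational $n \times n$ coefficients, $S_i=I$, and $Q_i \succ 0$, such that the following hold.
\begin{itemize}
\item[(i)] The CCARE has exactly one positive semidefinite solution. The accelerated method has convergence factor $1/2$, for each of the six orderings of the modes.
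\item[(ii)] If $t \notin {\cal H}$, then there is $a_t>0$ such that $\err_m \ge a_t2^{-m}$ for every scheme and every $m$.
\item[(iii)] If $t \in {\cal H}$, then some periodic scheme has $\lim_{m \to \infty}\err_m^{1/m}<1/2$.
\end{itemize}
\end{theorem}
\bp
The numbers $r$, $\theta$, $\nu$, $\epsilon$, and $n$ do not depend on $t$, and they are built into the algorithm. Given $t$, compute $(B,C)$ and then $F_i$, $\Phi$, and $\Psi$. Put
$$W=(2b\Psi Be,\ 2c\Psi Ce,\ \Phi e) \succ 0.$$
By (\ref{intertwine}) and (\ref{HG}), the matrices $V_i$ of Lemma \ref{linear} are $V_1=V_2=\Phi e$ and $V_3=\frac34\Psi e$. They are positive definite. We output the CCARE of that lemma, with a rational $\sigma$. Note that $W$ has the form $(\Psi u,\Psi v,\Phi x)$ with $x=e$.

(i) Uniqueness is part of Lemma \ref{linear}. Since $He=e$, we have
$${\cal D}_{123}^k(W)=8^{-k}(8b\Psi Be,\ 8c\Psi Ce,\ \Phi e), \qquad k \ge 1.$$
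So the convergence factor is $1/2$ by Lemma \ref{linear}(ii). The maps ${\cal D}_1$ and ${\cal D}_2$ commute, and every ordering is a cyclic rotation of $123$ or $213$. Hence all six products have the same spectral radius.

(ii) Let $w$ be the word formed by the first $m$ steps of a scheme. The maps ${\cal T}_i$ are idempotent, and ${\cal T}_1$ and ${\cal T}_2$ commute. We can therefore simplify $123w3$ to a word $\tilde w$ that consists of blocks $123$, $13$, and $23$ and begins with $123$, in such a way that
$$|\tilde w| \le m+4, \qquad X^{\tilde w}=X^{123w3} \succeq X^w.$$
The third component of ${\cal D}_{\tilde w}(W)$ is $2^{-|\tilde w|}\Phi(\Pi e)$, where $\Pi$ is a product as in Lemma \ref{others}. In particular, $\|\Pi e\| \ge 1$. By Lemmas \ref{mono} and \ref{linear}(i),
$$\err_m \ge \|X_3^*-X_3^{\tilde w}\| \ge \sigma\,2^{-m-4}\min_{\|x\|=1}\|\Phi x\|.$$
The minimum is positive, since $\Phi$ is injective.

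(iii) Take a product $\Pi$ with $\spr(\Pi)<1$ from Lemma \ref{encode}(ii). Read its factors from right to left, writing $123$ for $H$ and $12313$ for $G$, and call the resulting word $w$. Then ${\cal D}_w$ sends $x$ to $2^{-|w|}\Pi x$, and the new $u$ and $v$ are linear functions of the old $x$. Hence
$$\lim_{k \to \infty}\|{\cal D}_w^k(W)\|^{1/k} \le 2^{-|w|}\spr(\Pi)<2^{-|w|},$$
and Lemma \ref{linear}(ii) completes the proof.
\ep

\begin{corollary}
\label{cor}
Let $n$ be as in Theorem \ref{thm2}, and consider rational CCAREs of size $n$ with $N=3$ that satisfy (A).
\begin{itemize}
\item[(i)] No algorithm decides whether the accelerated method is optimal. This remains true if only periodic schemes are admitted as competitors.
\item[(ii)] Among the CCAREs for which some periodic scheme beats the accelerated method, the length of the shortest such period is not bounded by any computable function of the bit size of the data.
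\end{itemize}
\end{corollary}
\bp
On the family of Theorem \ref{thm2}, the accelerated method is optimal exactly when $t \notin {\cal H}$, for either class of competitors. This gives (i).

On the same family, we can decide whether a given period $w$ has convergence factor below $1/2$. If $w$ omits a mode, the factor is $1$. Otherwise it is $\spr({\cal D}_w)^{1/|w|}$, where ${\cal D}_w$ is a computable rational matrix. A computable bound on $|w|$ would thus decide ${\cal H}$ by a finite search. This gives (ii).
\ep

\section{Numerical Examples}
\label{numer}

Both examples below are scalar and linear, so their convergence factors can be found in closed form. The first supplies the sharpness claimed in Theorem \ref{thm1}.

\begin{example}
\label{ex1}
Let $n=1$, $A_i=-1$, $S_i=0$, and $Q_i=1$. Let $\delta_{1,2}=1$ and $\delta_{i,1}=1$ for $i \ge 2$, and let all other couplings vanish. Then (A) holds, and $X_i^*=1$ for all $i$.
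\end{example}

A solve for mode $1$ sets its error to half that of mode $2$. A solve for any other mode sets its error to half that of mode $1$. Under each of the $N!$ orderings, a sweep of the accelerated method eventually divides the error by $4$, so the convergence factor is $4^{-1/N}$. The period $(12)^L3\cdots N$ has convergence factor $4^{-L/(2L+N-2)}$. As $L \to \infty$, this tends to $1/2=(4^{-1/N})^{N/2}$.

The second example is the scalar problem behind Section \ref{undec}.

\begin{example}
\label{ex2}
Let $n=1$ and $N=3$, with coupling (\ref{delta}). Let $A_1=-14/3$, $A_2=-28$, $A_3=-1/2$, $S_i=0$, and $Q_i=1$. The errors obey (\ref{uvx}) with $B=C=1$.
\end{example}

\begin{table}[h!]
\begin{center}
\begin{tabular}{|l|c|c|}\hline
scheme & convergence factor & rounded\\ \hline
regular method, zero shifts & $8^{-1/6}$ & $0.707$\\
period $123$ (accelerated method) & $1/2$ & $0.500$\\
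period $123\,13$ & $1/2$ & $0.500$\\
period $123\,23$ & $\frac12(7/2)^{1/5}$ & $0.642$\\
period $123\,13\,13$ & $\frac12(19/7)^{1/7}$ & $0.577$\\
period $123\,13\,23\,13$ & $\frac12(103/98)^{1/9}$ & $0.503$\\ \hline
\end{tabular}
\caption{Convergence factors per solve in Example \ref{ex2}.}
\label{tab}
\end{center}
\end{table}

Table \ref{tab} shows the tie between $123$ and $12313$. Every concatenation of these two words also has convergence factor $1/2$. A scheme can thus spell out any integers $k_1,\ldots,k_r$ at no cost, as the numbers of ordinary sweeps between consecutive occurrences of $12313$. In Theorem \ref{thm2}, it gains by doing so when these integers solve $f(t,k)=0$.

\section{Concluding Remarks}
\label{concl}

Under (A) and from the zero initial guess, we have determined how far the comparison results of \cite{RajXu17} extend to arbitrary schemes. With two modes, the accelerated method is optimal. With $N$ modes, its better direction is within the sharp factor $N/2$ of optimal. With three modes, its exact optimality is already undecidable.

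Theorem \ref{thm2} concerns exact optimality. The size $n$ is enormous, and the gain in part (iii) is extremely small. The theorem does not rule out computing a nearly optimal order. It would be interesting to know the complexity of that task, and the least $n$ for which undecidability occurs.

Our bounds count CARE solves in serial, for methods of the form of Algorithm \ref{scheme}. They do not cover extrapolation, negative shifts, or Newton's method.

Finally, when stabilizability or detectability fails, the methods of \cite{CosVal04,Iva08} require positive shifts. Solving twice in a row for the same mode is then no longer redundant, so the argument for $N=2$ does not apply. We do not know whether optimality is decidable for two modes in that setting.

\end{document}
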